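# Privacy of the Noisy Johnson-Lindenstrauss Transform via Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a curator projects each user's data to a lower dimension, adds Gaussian noise, and publishes the result along with the projection. Kenthapadi, Korolova, Mironov and Mishra gave an explicit noise level at which this release is differentially private. We prove their theorem, with the same constants and for the same range of parameters, by one application of the definition of convexity. Our method slides the center of the noise along the line through two neighboring inputs. After a simple reweighting, the probability of any event is convex along this line, and a single chord gives the privacy inequality. No likelihood ratio, tail bound or moment computation is needed. We also give a short proof of their utility theorem, with a slightly stronger conclusion.

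## 1 Introduction

Clustering and nearest-neighbor search need the distances between users, and not the users' individual attributes. Kenthapadi, Korolova, Mironov and Mishra [12] showed that a random projection followed by Gaussian noise approximately preserves the former while hiding the latter. Their main theorem states that if the rows of the projection matrix have length at most $w$, then noise of standard deviation
$$\sigma\ \ge\ \frac{w}{\epsilon}\sqrt{2\left(\ln\tfrac1{2\delta}+\epsilon\right)}\tag{1}$$
gives $(\epsilon,\delta)$-differential privacy, for all $\epsilon>0$ and $0<\delta<\frac12$.

The proofs known to us start from the ratio of two Gaussian densities. They either find its distribution and bound a tail, or compute a moment and convert it into a privacy guarantee. The textbook Chernoff bound loses a factor of 2 in $\delta$, so both routes need a sharper estimate to reach (1). We ask whether these steps can be avoided altogether.

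**Contributions:** We show that they can. Our proof (§3.2.1) exhibits one convex function and evaluates it at three points. It uses only two properties of the noise: the exponent of its density is quadratic, and its total mass is 1. In §4 we compare it with the shortest alternatives we know.

For completeness, we also reprove the other guarantees that [12] gives for this mechanism (§3.2.2). The error of the distance estimate is a multiple of a single centered chi-squared variable, which makes the three-term decomposition in [12] unnecessary. None of our proofs relies on a result from [12] or elsewhere in the privacy literature.

## 2 Preliminaries

We recall the model of [12] and the facts about convex functions that we use.

### 2.1 User representation

The data is a matrix $X\in[0,1]^{n\times d}$, with a row for each user and a column for each attribute. Boolean data is a special case. Two such matrices are *neighbors* if they differ in at most one entry. Utility is measured by how well $\|x-y\|_2^2$ can be estimated for two rows $x,y$.

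### 2.2 Privacy definition

**Definition 1** ([8]). *A randomized algorithm $A$ is $(\epsilon,\delta)$-differentially private if*
$$\Pr[A(X')\in D]\le e^\epsilon\Pr[A(X)\in D]+\delta$$
*whenever $X,X'$ are neighbors and $D$ is a measurable set of outputs.*

Throughout, $\epsilon$ and $\delta$ are positive.

### 2.3 Convexity

The exponential of a convex function is convex. So is an integral of convex functions, when it is finite. A convex function $g$ lies below its chords, so for $T\ge1$,
$$g(1)\le\left(1-\tfrac1T\right)g(0)+\tfrac1T\,g(T).$$

## 3 Construction and Analysis of Privacy-Preserving Projections

We first restate the two algorithms of [12], and then prove their guarantees.

### 3.1 Algorithms for publishing sketches and recovering distances

**Algorithm 1** (PRIVATEPROJECTION). On input $X$:

1. Draw a $d\times k$ matrix $P$ from any distribution that does not depend on $X$.
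2. Draw an $n\times k$ matrix $\Delta$ with independent $N(0,\sigma^2)$ entries, where $\sigma$ may be a function of $P$.
3. Publish $P$ and $Z=XP+\Delta$.

**Algorithm 2** (RECOVERDISTANCEPP). For two different users with data $x,y$, take the corresponding rows $\hat x,\hat y$ of $Z$ and return
$$\mathrm{dist}^2_{\mathrm{PP}}(x,y)=\|\hat x-\hat y\|_2^2-2k\sigma^2.$$

**Definition 2.** *The $\ell_2$-sensitivity $w_2(P)$ is the largest Euclidean length of a row of $P$.*

### 3.2 Formal guarantees

#### 3.2.1 Privacy guarantees

**Theorem 1** ([12, Theorem 1]). *Let $\delta<\frac12$. Algorithm 1 is $(\epsilon,\delta)$-differentially private whenever*
$$\sigma\ge \frac{w_2(P)}{\epsilon}\sqrt{2\left(\ln\tfrac1{2\delta}+\epsilon\right)}.$$

As in [12], the theorem reduces to a statement about two points $Y$ and $Y'$. Our idea is to look at a third point, farther along the line through them. If the probability of an event grew too much between $Y$ and $Y'$, convexity would push it above 1 at the third point.

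**Lemma 1.** *Let $w>0$, $\delta<\frac12$ and $\sigma$ satisfy (1). Let $Y,Y'\in\mathbb R^l$ with $\|Y'-Y\|_2\le w$, and let $\Delta\sim N(0,\sigma^2I_l)$. Then for every measurable $D\subseteq\mathbb R^l$,*
$$\Pr[Y'+\Delta\in D]\le e^\epsilon\Pr[Y+\Delta\in D]+\delta.$$

*Proof.* Put $v=Y'-Y$ and $p(t)=\Pr[Y+tv+\Delta\in D]$. The function
$$
\begin{aligned}
g(t)&=\exp\left(\frac{w^2t^2}{2\sigma^2}+\epsilon(1-t)\right)p(t)\\
&=(2\pi\sigma^2)^{-l/2}\int_D\exp\left(\frac{w^2t^2-\|z-Y-tv\|_2^2}{2\sigma^2}+\epsilon(1-t)\right)dz
\end{aligned}
$$
is convex, because for each $z$ the exponent is a quadratic in $t$ whose $t^2$ coefficient is $(w^2-\|v\|_2^2)/(2\sigma^2)\ge0$.

Let $T=\epsilon\sigma^2/w^2$. Condition (1) says that $\epsilon T/2\ge\epsilon+\ln\frac1{2\delta}$. Hence $T\ge2$ and $g(T)=e^{\epsilon-\epsilon T/2}\,p(T)\le2\delta$. Therefore
$$p(1)\ \le\ g(1)\ \le\ \left(1-\tfrac1T\right)g(0)+\tfrac1T\,g(T)\ \le\ e^\epsilon p(0)+\delta.\qquad\square$$

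*Proof of Theorem 1.* Fix neighbors $X,X'$ and a measurable set $D$ of outputs, and condition on $P$. If $P=0$, the output does not depend on the data. Otherwise, $(X'-X)P$ has at most one nonzero row, and this is a row of $P$ times a number in $[-1,1]$. So $XP$ and $X'P$ are within distance $w_2(P)$ as points of $\mathbb R^{nk}$. Apply Lemma 1 to the set $\{Z:(P,Z)\in D\}$, and average over $P$. $\square$

We remark that each choice in the proof of Lemma 1 is a natural one. The quadratic term of the weight offsets the curvature of the Gaussian exponent. The linear term makes $g(0)=e^\epsilon p(0)$ and vanishes at $t=1$. The point $T$ is where the weight is smallest.

#### 3.2.2 Utility guarantees for Gaussian matrices

Here $P$ has independent $N(0,1/k)$ entries and $\sigma$ is a constant. We first check that a constant $\sigma$ is compatible with privacy. This subsection uses a standard chi-squared tail bound, proved as Lemma 3 in the Appendix.

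**Lemma 2.** *If $\epsilon<\ln(1/\delta)$, $\sigma\ge\frac4\epsilon\sqrt{\ln(1/\delta)}$ and $k\ge2\ln(2/\delta)$, then Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* Fix neighbors that agree outside column $j$, and let $P_j$ be row $j$ of $P$. Then $k\|P_j\|_2^2\sim\chi^2_k$, so Lemma 3 with $s^2=k/2$ gives $\Pr[\|P_j\|_2>2]\le e^{-k/2}\le\delta/2$. When $\|P_j\|_2\le2$, Lemma 1 applies with $w=2$ and with $\delta/2$ in place of $\delta$, because $\sigma\ge\frac2\epsilon\sqrt{2(\ln(1/\delta)+\epsilon)}$. Now average over $P$. $\square$

This implies [12, Lemma 2], which assumes $k>2(\ln d+\ln(2/\delta))$. The extra $\ln d$ there makes all rows of $P$ short simultaneously, which Definition 1 does not require.

**Theorem 2.** *Let $r=\|x-y\|_2$. The estimate returned by Algorithm 2 has the following properties.*

1. *Its mean is $r^2$.*
2. *Its variance is $2r^4/k+8\sigma^2r^2+8\sigma^4k$.*
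3. *Let $0<\lambda_{\mathrm{JL}}<\frac12$, $\lambda_{\chi^2}>0$, $\delta_{\mathrm{JL}}\ge2\exp(-k\lambda_{\mathrm{JL}}^2/6)$ and $\delta_{\chi^2}\ge2\exp(-\lambda_{\chi^2}^2)$. With probability at least $1-\max(\delta_{\mathrm{JL}},\delta_{\chi^2})$,*
$$\left|\mathrm{dist}^2_{\mathrm{PP}}(x,y)-r^2\right|\le\lambda_{\mathrm{JL}}r^2+4\sigma^2\sqrt k\,\lambda_{\chi^2}+4\sigma^2\lambda_{\chi^2}^2.$$

This implies [12, Theorem 2]. The bound there has an additional nonnegative term $4\sigma(1+\lambda_{\mathrm{JL}})\lambda_Nr$ and the larger failure probability $\delta_{\mathrm{JL}}+\delta_{\chi^2}+\delta_N$.

*Proof.* The vector $\hat x-\hat y$ is $(x-y)P$ plus the difference of two rows of $\Delta$. Its coordinates are therefore independent centered Gaussians of variance $r^2/k+2\sigma^2$. Thus
$$\mathrm{dist}^2_{\mathrm{PP}}(x,y)-r^2=\left(\frac{r^2}k+2\sigma^2\right)(Q-k),\qquad Q\sim\chi_k^2.\tag{2}$$

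**Claims 1 and 2.** These follow from (2), since $Q$ has mean $k$ and variance $2k$.

**Claim 3.** Apply Lemma 3 with $s=\min(\lambda_{\mathrm{JL}}\sqrt{k/6},\ \lambda_{\chi^2})$. Except with probability at most $2e^{-s^2}\le\max(\delta_{\mathrm{JL}},\delta_{\chi^2})$, we have both
$$|Q-k|\le k\lambda_{\mathrm{JL}}\left(\tfrac2{\sqrt6}+\tfrac{\lambda_{\mathrm{JL}}}3\right)\le k\lambda_{\mathrm{JL}}
\qquad\text{and}\qquad
|Q-k|\le2\sqrt k\,\lambda_{\chi^2}+2\lambda_{\chi^2}^2,$$
where we used $2/\sqrt6<5/6$. Multiply the first bound by $r^2/k$ and the second by $2\sigma^2$, and add. $\square$

## 4 Alternative Approaches

The reduction of Theorem 1 to Lemma 1 is the same in all proofs. We describe the two shortest earlier routes to Lemma 1 that we know, and then compare them with ours. Write $\rho=w^2/(2\sigma^2)$.

### 4.1 Tail of the privacy loss

The standard argument (see [3], [5] and [18, Propositions 3 and 7]) has five steps.

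1. Define the log-ratio $L$ of the two densities and split $D$ according to whether $L\le\epsilon$. This gives $p(1)\le e^\epsilon p(0)+\Pr[L(Y'+\Delta)>\epsilon]$.
2. Expand $L$ and reduce to one dimension, to show that $L(Y'+\Delta)\sim N(\mu^2/2,\mu^2)$ with $\mu=\|v\|_2/\sigma$.
3. For $\mu\ne0$, check that the standardized threshold $u=\epsilon/\mu-\mu/2$ is nonnegative, and is smallest when $\|v\|_2=w$.
4. Prove or cite the bound $\Pr[N(0,1)>u]\le\frac12e^{-u^2/2}$, including its factor $\frac12$.
5. Expand $u^2$ and compare with (1).

The proof in [12] is a geometric form of this argument, with a half-space, a rotation and the error function. One can also start from the exact formula of Balle and Wang [3], but its derivation contains versions of steps 1–3, and steps 4 and 5 remain.

### 4.2 Rényi divergence

Completing a square shows that the Rényi divergence of order $\alpha>1$ between the two outputs is at most $\alpha\rho$. The basic conversion to differential privacy [5, 16], at the best order, gives the additive term $\exp(-(\epsilon-\rho)^2/(4\rho))$. At equality in (1) this is $2\delta e^{-\epsilon/2-\rho/4}$, which exceeds $\delta$ for every $\epsilon\le1$. So the basic conversion does not prove Theorem 1.

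A sharper conversion [1, 4], also given in [6, Proposition 12], does suffice. It yields the additive term
$$\frac1\alpha\left(1-\frac1\alpha\right)^{\alpha-1}e^{(\alpha-1)(\alpha\rho-\epsilon)}.\tag{3}$$
A complete proof on this route consists of the moment computation, a proof of the conversion, and a choice of $\alpha$.

### 4.3 Comparison with the convexity proof

| | Privacy loss | Rényi divergence | This paper |
|---|---|---|---|
| Ratio of densities | needed | needed | not needed |
| Gaussian quantity computed | law of $L$ | exponential moment of $L$ | none |
| Passage to $(\epsilon,\delta)$ | split of the event | sharp conversion lemma | definition of convexity |
| Further estimate | sharp Gaussian tail | none | none |

The Rényi route is the closest relative of our proof. When $\|v\|_2=w$, our chord inequality under the integral sign is a weighted arithmetic-geometric mean inequality, and such an inequality also underlies (3). The saving comes from applying it directly to shifted densities. The Gaussian centered at $Y+Tv$, which the moment computation finds by completing a square, is then present from the start, and all we need to know about it is that $p(T)\le1$. The same formula covers every $\|v\|_2\le w$, including $v=0$.

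## 5 Discussion

### 5.1 Applications

The proof extends to noise for which the privacy loss has no convenient distribution. Let $\Delta$ have any positive density $f$ such that $h(z)=\ln f(z)+\|z\|_2^2/(2\sigma^2)$ is convex. In the integral for $g$, the normalizing constant is then replaced by the extra term $h(z-Y-tv)$ in the exponent. This term is convex in $t$, so Lemma 1 and Theorem 1 hold unchanged.

One example is noise with independent logistic coordinates of scale $\sigma/\sqrt2$, each of which has a log-density with second derivative at least $-1/\sigma^2$. In particular, the theorem does not depend on spherical symmetry.

### 5.2 Limitations

Condition (1) is sufficient but not necessary. Our argument discards information when it bounds $p(T)$ by 1, and it does not find the smallest admissible $\sigma$. For that, the exact analysis of [3] remains the right tool. Also, identity (2) is specific to Gaussian $P$, as is the utility theorem of [12].

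## 6 Related Work

The mechanism, Theorem 1, the statement of Lemma 1 and the reduction between them are due to Kenthapadi et al. [12], who built on the one-dimensional analysis of Dwork et al. [8]. Stausholm [17] and Li and Li [15] study other projections and other noise distributions. The chi-squared law behind (2) is the usual analysis of Gaussian projections [11], applied here to the projection and the noise together.

The Gaussian mechanism has been analyzed many times. The calibration of Dwork and Roth [9] assumes $\epsilon<1$. Zhao et al. [19] show that it fails for large $\epsilon$ and give closed-form replacements. Exact descriptions appear in Balle and Wang [3] and in Dong, Roth and Su [7]. We discussed the moment-based analyses [1, 4, 5, 6, 16] in §4. Altschuler and Chewi [2] discuss the duality between such moment bounds and Harnack inequalities.

The convexity that we use is not new. It is a weak form of the well-known fact that the Gaussian smoothing of a nonnegative function is *semi-log-convex*, which is central to the work of Eldan and Lee [10] and Lehec [14] on Talagrand's convolution conjecture. Within privacy, Zou [20] combines a lower bound on the second derivative of a log-probability with the fact that probabilities are at most 1. The goal there is different, namely pure differential privacy through Laplace smoothing of the input. Our contribution is the derivation of (1) from a single chord, which we have not seen elsewhere.

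## 7 Conclusion and Future Work

We proved the privacy theorem of Kenthapadi et al., with its exact constants, by comparing three values of one convex function. Their utility theorem follows from one distributional identity and a standard tail bound. It would be interesting to find an equally short argument for mechanisms in which the data changes the covariance of the output as well as its mean.

## A Appendix

The following bound and its proof are those of Laurent and Massart [13, Lemma 1]. The proof of Theorem 1 does not use it.

**Lemma 3.** *Let $Q\sim\chi^2_k$, $s>0$ and $u=2\sqrt k\,s+2s^2$. Each of the events $Q-k\ge u$ and $k-Q\ge u$ has probability at most $e^{-s^2}$.*

*Proof.* Let $\theta=s/(\sqrt k+2s)$, so that $0<\theta<\frac12$. Since $\mathrm E[e^{\pm\theta Q}]=(1\mp2\theta)^{-k/2}$,
$$\ln\mathrm E\left[e^{\pm\theta(Q-k)}\right]=\frac k2\sum_{j\ge2}\frac{(\pm2\theta)^j}{j}\le\frac{k\theta^2}{1-2\theta}=\theta\sqrt k\,s.$$
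By Markov's inequality, each event has probability at most $\exp(\theta\sqrt k\,s-\theta u)=e^{-s^2}$. $\square$
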